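# Count the Switches: Learning an Automaton Opponent (in Optimal Time)

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent that meets the same opponent repeatedly can profit from finding a best response to it. If the opponent is an unknown automaton with $Q$ states, this may take exponentially many rounds. Mor, Goldman and Rosenschein showed, by enumeration, that polynomially many rounds suffice for a small class of simple automata in the Prisoner's Dilemma.

We replace their criterion by a much weaker one. It applies to every finite two-person game, and counts only how often a best response changes its action. For every fixed number $k\ge1$ of such switches, an exact best response can be learned in $O(Q^{k+1})$ rounds, with no resets and no teacher. This is optimal in every game in which the opponent can punish.

We also give algorithms with polynomial computation. One learns the canonical automata of the earlier work in the optimal $\Theta(Q^3)$ rounds. Another learns every automaton that occurs in an equilibrium of the Abreu–Rubinstein machine game.

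**Keywords:** Learning, repeated games, automata, bounded rationality

## 1 Introduction

A player who does not know her opponent's strategy has to experiment. In a repeated game her experiments are part of the play. They take time, they may be punished, and they leave the opponent in a state she cannot see.

We study the setting of [Mor *et al.*, 1996]. Player A commits to a deterministic automaton with at most $Q$ states. Player B sees only his actions, and wants to settle as early as possible into play that maximizes her long-run average payoff. Our running example is the Prisoner's Dilemma (PD, Figure 1).

| | B plays $\mathcal D$ | B plays $\mathcal C$ |
|---|---|---|
| **A plays $\mathcal D$** | $P,P$ | $T,S$ |
| **A plays $\mathcal C$** | $S,T$ | $R,R$ |

Figure 1: The PD, with $T>R>P>S$

The main theorem of Mor *et al.* concerns the class $C_{simp}$. Its members support some PD payoff with the fewest states and, subject to that, the fewest chunks of like states. The proof reduces them to a canonical form, a consensus cycle with a punishment chain, and counts the automata of that form. The theorem is accompanied by the formula $O(Q)$, but the proof concludes only that the learning time is polynomial. We read it in that sense, since the linear bound is false (Section 4.1). A learning algorithm for the whole class was left as future work.

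We show that neither minimality nor a small class is needed. Call an automaton *$k$-simple* if, roughly, B can reach and traverse its best cycle with $k$ changes of action. Nothing more is assumed about A's actions or about his reaction to deviations. Canonical automata are 6-simple. Our main result (Theorems 2 and 3) is the following.

> For every fixed $k\ge1$, the $k$-simple automata can be learned in $O(Q^{k+1})$ rounds in every game. In the PD, and in every other game in which A can punish, $\Omega(Q^{k+1})$ rounds are necessary.

The difficulty lies in the last factor of $Q$. There are about $Q^k$ candidate responses, but a false candidate can imitate a profitable cycle for about $Q^2$ rounds. B must therefore dismiss most candidates without seeing them fail.

### 1.1 Related Work

Gilboa and Samet [1989] showed that an unrestricted player can eventually play optimally against any connected automaton. Fortnow and Whang [1994] asked how long this takes. They found a polynomial bound for penny matching, and an exponential lower bound for the PD. The latter uses a combination lock, a device going back to Moore [1956]. Mor *et al.* adapted it to automata that support a given payoff, and our lower bound is a lock of the same kind.

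Other positive results rest on different assumptions. Rivest and Schapire [1993] infer an automaton without resets, but need a teacher who supplies counterexamples. Freund *et al.* [1995] play efficiently against automata that a random walk covers quickly, whereas even a 1-simple automaton can have exponential cover time. Carmel and Markovitch [1996; 1997] build opponent models during play and evaluate them experimentally. Ahmadi *et al.* [2026] treat an unknown member of a family of count-based opponents with bounded memory, at a cost polynomial in the size of the family. Our classes are exponentially large. We know of no earlier tight bound for them.

Several of our tools are borrowed. Prediction by a vote of the consistent hypotheses is the halving method [Littlestone, 1988]. Hegedüs [1995] and Hellerstein *et al.* [1996] force such a vote to err by testing it where it behaves like no legal hypothesis. Our Lemma 3.4 obtains a test of this kind from Moore's argument that inequivalent states are separated by a short word. The correspondence between actions in Theorem 1(c) is due to Abreu and Rubinstein [1988]. Switches have also been used to measure synchronizing words [Don and Zantema, 2018].

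### 1.2 Outline of this paper

Section 2 defines learning time and the classes of automata. Section 3 places canonical automata and equilibrium automata in these classes.

Section 4 contains the main results: first the lower bound, then the learner that meets it. For $k\ge3$ this learner uses exponential computation between rounds, so the section ends with algorithms whose computation is polynomial.

## 2 Preliminaries

The stage game has finite action sets $\Gamma$ for A and $\Sigma$ for B, with $|\Sigma|\ge2$. B's payoff is $\pi_B(a,b)$. We say that A *can punish* if $\max_b\pi_B(a,b)$ is not the same for all $a$.

B knows the game, $Q$ and $k$, and she may randomize. She sees A's action after each round. Asymptotic constants depend only on the game and on $k$, and we assume $Q\ge4$. When we measure computation, comparing two mean payoffs is one step.

**Def. 1 [Automata]** *An automaton $M$ has at most $Q$ states, one of them initial. In state $s$ it plays $\lambda(s)\in\Gamma$, and it moves to $s\cdot b$ when B plays $b$. This notation extends to words over $\Sigma$. A* cycle *is a closed walk that repeats no state. The* value $\mathrm{val}(M)$ *is the largest mean payoff to B of a cycle.*

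A closed walk decomposes into cycles, so its mean is at most $\mathrm{val}(M)$. We call it *optimal* if equality holds.

**Def. 2 [Learning time]** *B has* learned $M$ by round $t$ *if from that round on the play repeats an optimal closed walk forever. For a class $H$ and $0<\delta\le\frac12$, let $TL_\delta(H)$ be the least $t$ such that some strategy of B achieves this against every member of $H$ with probability at least $1-\delta$. We write $TL$ for $TL_{1/2}$.*

Our upper bounds are proportional to $\log(1/\delta)$, and there are $2^{O(Q\log Q)}$ automata. If $\delta$ is below the reciprocal of that number, some fixing of B's coins works against the entire class. Thus each bound also gives a deterministic strategy, at the price of a factor $O(Q\log Q)$. In particular it gives polynomial expected time, the measure used by Mor *et al.*

A *run* is a word $b^d$ with $d\ge1$. A state of a cycle $C$ is a *switch* if $C$ enters and leaves it by different actions of B. The number of switches is never 1. If $C$ has switches, they are its *entrances*. Otherwise $C$ uses a single action $b$, and its entrances are the states from which repeating $b$ leads into $C$.

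**Def. 3 [Simple automata]** *$M$ is $k$-simple if it has an optimal cycle $C$ with $j<k$ switches such that, from every state, some word made of at most $k-j$ runs leads to an entrance of $C$. The class is denoted $\mathrm{Simple}_k(Q)$.*

A run longer than $Q$ can be shortened without changing its endpoint. Hence we consider only runs of length at most $Q$.

**Def. 4 [Canonical automata]** *A canonical PD automaton has states $0,\dots,n-1$, with $n\le Q$. Each state has a* type, *consisting of A's action and an action prescribed to B. For some $0\le m<n$:*

- *States $0,\dots,m-1$, the* punishment chain, *have type $(\mathcal D,\mathcal C)$. Even if $m=0$, A plays $\mathcal D$ in state 0.*
- *States $m,\dots,n-1$ form the* consensus cycle. *It is optimal, and its states of each type are cyclically consecutive.*
- *The prescribed action leads from $i$ to $i+1$, and from $n-1$ to $m$. The other action leads to 0.*

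*The class is denoted $\mathrm{Canon}(Q)$.*

This is the shape derived for $C_{simp}$ in Lemmas 3.1–3.3 of Mor *et al.*, with deviations wired as in their Theorem 1.

**Def. 5 [Ruled automata]** *A* stretch *is a walk of at most $Q$ transitions along which B's action is a function of A's action in the same round. $M$ is $k$-ruled if from every state there is a walk, made of at most $k$ stretches, whose final part is an optimal closed walk. The class is denoted $\mathrm{Ruled}_k(Q)$.*

Within a stretch B may have to change her action in every round. She does not see in advance the action she has to answer.

## 3 Sources of Simple Strategies

In the *machine game*, both players choose automata. Each prefers a higher long-run mean payoff and, between equal payoffs, fewer states.

**Theorem 1**

(a) *Suppose one transition is selected at each state of $M$, so that the selected transitions lead from every state into the same optimal cycle. Suppose the states split into $c$ chunks, each a path of selected transitions whose states all select the same action. Then $M$ is $(c+1)$-simple, whatever its other transitions are. In particular, $\mathrm{Canon}(Q)\subseteq\mathrm{Simple}_6(Q)$.*

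(b) *Every $k$-simple automaton is $(k+1)$-ruled.*

(c) *If $(M_A,M_B)$ is a Nash equilibrium of the machine game, then $M_A$ is 1-ruled.*

(d) *If A cannot punish, then every automaton is 1-ruled.*

**Proof.** (a) Let $c'$ chunks meet the cycle $C$. Each meets it in a consecutive segment, so $C$ has $j\le c'$ switches. Follow the selected transitions from any state. Each chunk that misses $C$ is entered at most once, and contributes one run. Once a chunk that meets $C$ is entered, one more run leads to an entrance. The total is at most $c-c'+1\le c+1-j$. A canonical automaton has at most five chunks.

(b) Every run is a stretch. If $j>0$, use the $k-j$ runs leading to an entrance and the $j$ runs of $C$. If $j=0$, one further run of length at most $Q$ leads from the entrance into $C$ and around it.

(c) Let the automata have $n_A$ and $n_B$ states, and let $\Gamma_0,\Sigma_0$ be the sets of actions that occur in their play. A *lasso* is a walk from the initial state that stops at the first repeated state. B can trace a lasso of $M_A$ of length $\ell$, repeating its cycle forever, with an $\ell$-state automaton that ignores A. So no reachable cycle gives her more than her equilibrium payoff.

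The periodic part of the play is a closed walk in $M_A$, and hence contains a cycle that gives her exactly this payoff. Join that cycle to the initial state by a shortest path among the transitions used in the play. This gives a lasso $\Lambda$ of some length $\ell$, with $n_B\le\ell\le n_A$. By symmetry $n_A\le n_B$. Therefore $\ell=n_A=n_B$, the lasso visits every state of $M_A$, and its cycle is optimal.

Suppose two transitions of $\Lambda$ have the same action of B and different actions of A. B can merge the two corresponding states of her tracing automaton, letting A's action choose the successor. This keeps her payoff and uses $n_B-1$ states, a contradiction. So along $\Lambda$ we have $a=g(b)$, where $g$ maps a subset of $\Sigma_0$ onto $\Gamma_0$. Thus $|\Gamma_0|\le|\Sigma_0|$. By symmetry equality holds, and $g$ is a bijection. From any state, following $\Lambda$ until its cycle is completed is therefore a single stretch.

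(d) The stage best reply to A's action earns the largest payoff of the game in every round. Follow it until a state repeats. $\square$

## 4 The Time Needed to Learn a Strategy

### 4.1 Strategies That Are Slow to Learn

**Theorem 2** *Suppose A can punish, and let $h=\lfloor (Q-2)/2k\rfloor$. If $kh$ exceeds a constant that depends only on the game, then*
$$TL(\mathrm{Simple}_k(Q))\ \ge\ \frac{h^{k+1}}{2(k+1)}.$$
*In the PD this holds already for connected automata whose only optimal cycle is mutual cooperation. Moreover, $TL(\mathrm{Canon}(Q))=\Omega(Q^3)$.*

**Proof.** Choose actions with $\pi_B(a^+,b^+)>\max_b\pi_B(a^-,b)$, and choose $b^-\ne b^+$. In the PD take $a^+=b^+=\mathcal C$ and $a^-=\mathcal D$. For $d\in\{h+1,\dots,2h\}^k$ put
$$w=b_1^{d_1}\cdots b_k^{d_k}\,b^+,$$
where the $b_i$ alternate between $b^+$ and $b^-$, and $b_k=b^-$.

The automaton $M_d$ has states $0,\dots,|w|$ and starts at 0. A state $i<|w|$ plays $a^-$, and advances on the letter $w_{i+1}$. The last state plays $a^+$, and stays put on $b^+$. All other transitions lead to 0. There are at most $2kh+2\le Q$ states.

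Apart from the loop at the last state, a cycle either meets only $a^-$, or has length greater than $kh$ and meets $a^+$ once. So for large $kh$ the loop is the only optimal cycle. States $|w|-1$ and $|w|$ are entrances, and hence $M_d$ is $k$-simple.

**Lemma 2.1** *A word $y$ of length $t$ takes $M_d$ to its last state, at some time, for at most $(k+1)t/h$ vectors $d$.*

**Proof.** Just before the first arrival, $y$ spells $w$ starting from state 0. Let $I$ be the maximal run of $y$ that ends with the block $b_1^{d_1}$ of this occurrence. The next $k-1$ maximal runs of $y$ determine $d_2,\dots,d_k$.

Let $c$ be the number of steps from the beginning of $I$ until the state is first 0. When $I$ begins, the state is either 0 or some $i$ with $w_i\ne b_1$. In the second case, either the first letter of $I$ causes a reset, or it begins a block $b_r^{d_r}$ of $w$ with $r>1$. It cannot serve as the last letter of $w$, since we are considering the first arrival. Thus
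$$c\in\{0,\,1,\,d_2+1,\dots,d_k+1\}.$$

During the rest of $I$, the state returns to 0 every $d_1+1$ steps. At the end of $I$ it is $d_1$. Hence $|I|-c+1=q(d_1+1)$ for an integer $q$, and
$$1\le q\le\frac{|I|+1}{d_1+1}\le\frac{|I|}{h}.$$
The choices of $I$, $c$ and $q$ determine $d$. Summing $(k+1)|I|/h$ over the maximal runs of $y$ proves the lemma. $\square$

Fix B's coins, and let $y$ be her first $t$ actions against the constant strategy $a^-$. She plays in the same way against $M_d$ until its last state is reached. By Lemma 2.1, for uniformly random $d$ she has learned $M_d$ by round $t$ with probability at most $(k+1)t/h^{k+1}$. This proves the first bound.

For canonical automata take $k=2$, so that $w=\mathcal C^{d_1}\mathcal D^{d_2}\mathcal C$. Replace the last state by a path of $r$ states of type $(\mathcal C,\mathcal C)$ leading back to state $d_1$. Here $r$ is a constant with $r(R-P)>P-S$, and we reduce $h$ by a constant to make room. The resulting consensus cycle has mean greater than $P$.

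Any other cycle that meets the new states contains the whole chain $0,\dots,d_1-1$. Its total excess over $P$ per round is then at most $r(T-P)-d_1(P-S)$, which is negative for large $Q$. The remaining cycles have mean at most $P$. So the automaton is canonical, and its consensus cycle is the only optimal one. If B has learned it by round $t$, she reaches the first new state by round $t+Q$. Lemma 2.1 now gives $t=\Omega(Q^3)$. $\square$

Since the classes grow with $k$, no polynomial bound holds when $k$ tends to infinity with $Q$.

A linear bound fails even for automata that are minimal in the sense of $C_{simp}$. Let $T,R,P,S$ be linearly independent over the rationals, and fix $r$ with $r(T-P)>P-S$. Take no chain, and a consensus cycle with $d$ states of type $(\mathcal D,\mathcal D)$, one of type $(\mathcal D,\mathcal C)$, and $r$ of type $(\mathcal C,\mathcal D)$. Its total excess over $P$ is a positive constant. Any other cycle in which A cooperates is at most $r$ steps shorter, and its excess is smaller by at least $T-R$. So for large $d$ only the consensus cycle is optimal.

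By independence, every cycle with the same mean, in any automaton, uses these three types and pays $S$ in a fraction $1/(d+r+1)$ of its rounds. Neither states nor chunks can therefore be saved. Yet Lemma 2.1, with $w=\mathcal D^d\mathcal C$, shows that $\Omega(Q^2)$ rounds are needed.

### 4.2 Learning Simple Strategies in Optimal Time

**Theorem 3** *In every game, and for every fixed $k\ge1$,*
$$TL_\delta(\mathrm{Simple}_k(Q))=O\big(Q^{k+1}\log(1/\delta)\big).$$

**Proof.** We first reduce learning to finding the optimal value once. Random guessing does this fast enough if the optimal cycle has no switches. For the other cycles we construct a predictor that is seldom wrong, and show that the optimal cycle either is predicted correctly or exposes an error in a short test. The few cycles that expose errors can then be checked in full.

B has two ways to *confirm* a value.

- To *try* a nonempty word $v$, she plays it $Q$ times. If A answers all the copies identically, she confirms her mean payoff in one copy.
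- To *hold* an action $b$, she plays it $3Q$ times. She finds the least period of the last $2Q$ answers, and confirms her mean payoff over that period.

In both cases, if she goes on repeating the word, the play repeats a closed walk whose mean is the confirmed value. For a try, two of the $Q+1$ states at the boundaries of the copies coincide, so every later copy starts at a state already tested. For a hold, the last $2Q$ rounds follow a cycle of length at most $Q$. A word with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$ [Fine and Wilf, 1965], so the least period divides the length of that cycle. In particular, no confirmed value exceeds $\mathrm{val}(M)$.

A *search of length $\tau$* is a procedure that, from any state of any automaton $M$ in the class, lasts at most $\tau$ rounds and confirms $\mathrm{val}(M)$ with probability at least $\frac12$. It need not recognize its success. By Markov's inequality, a procedure that confirms $\mathrm{val}(M)$ within $\tau/2$ expected rounds becomes such a search when cut off.

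**Lemma 3.1** *A search of length $\tau$ gives $TL_\delta=O(\tau\log(1/\delta))$.*

**Proof.** Let $r=\lceil\log_2(2/\delta)\rceil$. B runs $r$ searches and notes the largest confirmed value $\theta$. She then searches until a value of at least $\theta$ is confirmed, and repeats the confirming word forever. Except with probability $2\cdot2^{-r}\le\delta$, we have $\theta=\mathrm{val}(M)$ and the second stage takes at most $r$ searches. $\square$

Let $C$ and $j$ be as in Def. 3. We may assume that B knows $j$, since she can run a search for each possible value in turn. Let $U$ be the set of words made of at most $k-j$ runs, each of length at most $Q$. For $j\ge2$, let $W$ be the set of words of length at most $Q$ with exactly $j$ maximal runs. Then $|U|=O(Q^{k-j})$ and $|W|=O(Q^j)$.

A *reading* of $C$ is the word that $C$ spells starting from one of its switches. The readings belong to $W$. They are *rotations* of one another, obtained by moving maximal runs from front to back. A pair $(u,v)\in U\times W$ *fits* a state $s$ if $s\cdot u$ is a switch of $C$ and $v$ is the reading from there. In that case $s\cdot uv=s\cdot u$. Every state has a fitting pair.

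**Lemma 3.2** *There is a search of length $O(Q^{k+1})$ if $j=0$, and of length $O(Q^{k+2})$ if $j\ge2$. Both use polynomial computation.*

**Proof.** If $j=0$, B repeatedly plays a random $u\in U$ and holds a random action. If $j\ge2$, she repeatedly plays a random $u\in U$ and tries a random $v\in W$. From any state, an attempt succeeds with probability $\Omega(Q^{-k})$. It lasts $O(Q)$ rounds in the first case and $O(Q^2)$ in the second. $\square$

It remains to save a factor $Q$ when $j\ge2$. Note that then $k\ge3$. We will use the following fact, which follows by summing conditional probabilities.

> $(*)$ Suppose each step of a certain kind has probability at least $p$, given the past, of causing an event that can occur at most $K$ times. Then the expected number of such steps is at most $K/p$.

Let $V$ be the set of all automata on the states $\{1,\dots,Q\}$ that agree with the play since the search began. It always contains a copy of $M$, padded with extra states and started at the appropriate state. Initially $\ln|V|=O(Q\log Q)$.

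Put $L=Q^2+kQ$ and $\mu=Q^{-1/2}$. For a word $y$ with $|y|\le L$, a member of $V$ whose current state is $s$ predicts the action $\lambda(s\cdot y)$. Let $f(y)$ be the most popular prediction. Call $y$ *disputed* if fewer than $(1-\mu)|V|$ members make that prediction. To *probe* $y$, B plays $y$ and one more action, and so sees what A does after $y$.

Suppose B begins an experiment when no word is disputed. We keep $f$ fixed until the experiment ends. The experiment is a *surprise* if, for some prefix $y$ of her play with $|y|\le L$, she sees that A's action after $y$ is not $f(y)$.

**Lemma 3.3** *Over the entire search there are $O(Q^{3/2}\log Q)$ probes of disputed words, and at most $K=O(Q)$ surprises.*

**Proof.** Probing a disputed word multiplies $|V|$ by less than $1-\mu$. A surprise multiplies it by at most $\mu$. Since $V$ is never empty, the two counts are at most $O(Q\log Q)/\mu$ and $O(Q\log Q)/\ln(1/\mu)$. $\square$

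A word $z$ *separates* the pair $(u,v)\in U\times W$ if $|z|\le Q^2$ and $f(uz)\ne f(uvz)$. Both values are defined, because $|uv|\le kQ$. The pair is

- *endorsed* if no word separates it,
- *testable* if a word shorter than $2Q$ separates it,
- *awkward* otherwise.

If $f$ were computed by an automaton with $Q$ states, Moore's bound would rule out awkward pairs. A vote among automata need not be computed by one, but B can profit whenever this happens.

**Lemma 3.4** *If no word is disputed and some pair is awkward, B has a random probe that is a surprise with probability at least $1/(8Q)$.*

**Proof.** Let $z$ be a shortest word separating the awkward pair $(u,v)$. For $0\le t<2Q$, write $z=p_tq_t$ with $|p_t|=t$. When $t<r$, the word $p_tq_r$ is shorter than $z$. Therefore
$$f(up_tq_r)=f(uvp_tq_r)\quad(t<r),\qquad f(up_rq_r)\ne f(uvp_rq_r).\tag{1}$$
B chooses $r\in\{0,\dots,2Q-1\}$ uniformly. She then probes a uniformly chosen one of the at most $4Q$ words that appear in (1) for this $r$.

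Let $s$ be the true current state. Form a multigraph on the states of $M$ by adding, for $t=0,\dots,2Q-1$, an edge $e_t$ between $s\cdot up_t$ and $s\cdot uvp_t$. At most $Q-1$ of the additions reduce the number of components. So for more than half the values of $r$, the ends of $e_r$ coincide or are already connected by earlier edges.

Fix such an $r$, and color each state $x$ with $\lambda(x\cdot q_r)$. If $f$ were right on all the words in (1), every $e_t$ with $t<r$ would have ends of equal color, while $e_r$ would not. This is impossible. Hence $f$ is wrong on at least one of these words, and the probability of a surprise is at least $\frac12\cdot\frac1{4Q}$. $\square$

B is *ready* when no word is disputed and no pair is awkward. To get ready, she repeatedly probes a disputed word if there is one, and otherwise applies Lemma 3.4. Each probe takes $O(Q^2)$ rounds. By Lemma 3.3 and $(*)$, the expected time spent getting ready, over the entire search, is
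$$\big(O(Q^{3/2}\log Q)+8QK\big)\cdot O(Q^2)=O(Q^4).\tag{2}$$

The *predicted mean* of $(u,v)$ is B's mean payoff along $v$, computed from the predictions $f(up)$ for the proper prefixes $p$ of $v$, including the empty one. The search is given in Figure 2. We call one pass through its loop an *episode*. By Lemma 3.3, the list never holds more than $jK$ words.

```
List := empty
Repeat {
  Get ready, then make one of three moves.

  Recall (probability 1/Q):
    If List is not empty, choose u in U and v in List
    uniformly. Play u and try v.

  Trust (probability 1/Q):
    If some pair is endorsed, choose an endorsed (u,v)
    with the largest predicted mean. Play u and try v.

  Screen (probability 1 - 2/Q):
    Choose (u,v) in U x W uniformly.
    If it is endorsed, play uv.
    Otherwise take a separating z with |z| < 2Q,
      and probe uz or uvz, by a fair coin.
    If this is a surprise, add the rotations of v to List.
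}
```

Figure 2: The search for a cycle with switches

**Lemma 3.5** *The expected number of episodes until $\mathrm{val}(M)$ is confirmed is $O(Q^k)$.*

**Proof.** In each episode, let $(u^*,v^*)$ fit the true state at the moment B is ready. We divide the episodes, up to the first success, into three kinds.

*Kind 1: the readings of $C$ are on the list.* B makes a Recall with the pair $(u^*,v^*)$, and so succeeds, with probability at least
$$\frac1{Q\,|U|\,jK}=\Omega\big(Q^{-(k-j+2)}\big)=\Omega(Q^{-k}).$$
The last step uses $j\ge2$. By $(*)$, the expected number of these episodes is $O(Q^k)$.

*Kind 2: the readings are not on the list, and $(u^*,v^*)$ is either testable, or endorsed with $f(u^*p)$ wrong for some proper prefix $p$ of $v^*$.* With probability $\Omega(Q^{-k})$, B screens this pair. If it is endorsed, a surprise is certain. If it is testable, $u^*z$ and $u^*v^*z$ lead to the same state of $M$ but receive different predictions, so a surprise has probability at least $\frac12$. The surprise puts the readings on the list for good. The expected number of these episodes is again $O(Q^k)$.

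*Kind 3: all other episodes.* Here $(u^*,v^*)$ is endorsed, and its predicted mean is $\mathrm{val}(M)$. With probability $1/Q$, B makes a Trust move, using an endorsed pair $(u,v)$ whose predicted mean is at least $\mathrm{val}(M)$. Applying endorsement with $z=v^{i-1}p$ gives, by induction,
$$f(uv^ip)=f(up)$$
for all $i<Q$ and all proper prefixes $p$ of $v$. So either the move is a surprise, or it confirms the predicted mean, which must then equal $\mathrm{val}(M)$. Up to the first success these outcomes occur at most $K+1$ times. The expected number of these episodes is at most $Q(K+1)=O(Q^2)$. $\square$

Once B is ready, the expected length of her move, given the past, is $\frac2Q\cdot O(Q^2)+O(Q)=O(Q)$. By Lemma 3.5 and (2), she confirms $\mathrm{val}(M)$ within $O(Q^{k+1}+Q^4)$ expected rounds. Since $k\ge3$, this is $O(Q^{k+1})$. Lemma 3.1 now yields Theorem 3. $\square$

### 4.3 Learning algorithms with polynomial computation

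Maintaining $V$ takes exponential computation. Lemmas 3.1 and 3.2 avoid it, at the cost of one factor $Q$ in rounds when $k\ge3$, and at no cost when $k\le2$. We give two more algorithms. The first is optimal for canonical automata.

**Theorem 4** *$TL_\delta(\mathrm{Canon}(Q))=O(Q^3\log(1/\delta))$, with polynomial computation. Hence $TL(\mathrm{Canon}(Q))=\Theta(Q^3)$.*

**Proof.** By Lemma 3.1 and Theorem 2, it suffices to give a search of length $O(Q^3)$. B runs the procedure for each of the cases below, cutting it off at its time bound.

If the consensus cycle prescribes only $\mathcal D$, the automaton is 1-simple and Lemma 3.2 applies. Otherwise, let $b$ be the action not prescribed at state 0; B tries both possibilities. The word $b^Q$ leads from every state to 0, and she begins each experiment with this reset.

Always defecting earns at least $P$, so $\mathrm{val}(M)\ge P$. As the consensus cycle prescribes $\mathcal C$ somewhere, A must cooperate somewhere on it. Let $e\ge1$ be the first state in which he does, and let $y$ be the word prescribed from 0 to $e$. A transition raises the index by at most one, and only a prescribed action can raise it. So $y$ is the unique shortest word after which A cooperates. It has the form $\mathcal C^p\mathcal D^q\mathcal C^r$. B plays $\mathcal C^p\mathcal D^q\mathcal C^Q$ for all $0\le p,q\le Q$, and reads off $y$ from the earliest cooperation in any experiment. This takes $O(Q^3)$ rounds.

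Say that a state *echoes* if, starting there, A defects throughout $y$ and then cooperates. State 0 echoes. Suppose a state of the consensus cycle echoes. Then $y$ makes no deviation from that state, since a deviation would leave too few letters to get from 0 to $e$. So the state lies exactly $e$ steps before the beginning of a chunk in which A cooperates. There are at most two such chunks. Hence at most two states of the cycle echo.

B now extends $y$ letter by letter. Given a word $x$, she tests whether the states reached by $x\mathcal C$ and $x\mathcal D$ echo. If exactly one does, she keeps the other extension. If both do, she branches and keeps both. She stops extending a word when neither echoes, when it would need a third branching, or when its length reaches $e+Q$. This produces at most four words, in $O(Q^2)$ rounds.

The wrong letter after a prescribed word always leads to an echo. During one revolution of the cycle, the right letter does so at most twice. Hence one of her words begins with $yv$, where $v$ is the consensus cycle read from $e$. There are at most $4Q$ candidates for $v$. For each, B resets, plays $y$ and tries $v$. This takes $O(Q^3)$ rounds and confirms $\mathrm{val}(M)$. $\square$

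The second algorithm allows an unbounded number of switches. Following a single rule is a prediction problem, of the kind Fortnow and Whang solved for penny matching. Here prediction is combined with a search for the times at which the rule changes.

**Theorem 5** *In every game, $TL_\delta(\mathrm{Ruled}_k(Q))=O(Q^{k+4}\log(1/\delta))$, with polynomial computation. In particular, the equilibrium automata of the machine game can be learned in $O(Q^5\log(1/\delta))$ rounds.*

**Proof.** A *plan* $\rho$ consists of $k$ rules $\Gamma\to\Sigma$, with durations $d_1,\dots,d_{k-1}\in\{0,\dots,Q\}$ and $d_k=Q$. Its length $\ell_\rho$ is at most $kQ$, and there are $N=O(Q^{k-1})$ plans. Let $x(\rho,s)$ be the sequence of A's actions that would result if B obeyed $\rho$ from state $s$. By Def. 5, every $s$ has a plan $\rho_s$ whose walk from $s$ contains an optimal closed walk.

For each plan, B stores a prefix-closed set $X_\rho$ of sequences, initially holding only the empty one. Every member will be a prefix of $x(\rho,s)$ for some $s$. So $X_\rho$ has at most $Q$ maximal members, which we call *leaves*.

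In an episode, B chooses a plan $\rho$ and then a leaf $x$ of $X_\rho$, both uniformly. Let $y$ be the word obtained by applying the rules of $\rho$ to $x$.

- If $|x|=\ell_\rho$, then with probability $1/Q$ she chooses $0\le t<t'\le\ell_\rho$ uniformly, plays $y_1\cdots y_t$, and tries $y_{t+1}\cdots y_{t'}$.
- In all other cases she plays $y$, followed by one more action if $|x|<\ell_\rho$. She stops early after any round in which A departs from $x$. She adds the observed sequence of A's actions, with its prefixes, to $X_\rho$.

In the second case she obeyed $\rho$ in every round except possibly the last. The observed sequence is therefore a prefix of $x(\rho,s)$, where $s$ is the state at which the episode began.

Let $\Phi$ be the sum, over all states $s$, of the length of the longest prefix of $x(\rho_s,s)$ stored in $X_{\rho_s}$. It never decreases, and it is at most $kQ^2$. Consider an episode that begins at $s$.

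Suppose $x(\rho_s,s)$ is not yet stored. With probability at least $1/(2NQ)$, B chooses $\rho_s$, chooses a leaf extending the longest stored prefix, and acts as in the second case. She then sees the next term, and $\Phi$ increases. By $(*)$, there are $O(NQ^3)$ such episodes in expectation.

Suppose $x(\rho_s,s)$ is stored. Then it is a leaf, and B selects and tries its optimal closed walk with probability at least $1/(N\cdot Q\cdot Q\cdot(kQ)^2)$. So there are $O(NQ^4)$ such episodes in expectation before she succeeds.

An episode has conditional expected length $O(Q)$. We obtain a search of length $O(NQ^5)=O(Q^{k+4})$, and Lemma 3.1 applies. The last assertion follows from Theorem 1(c). $\square$

## 5 Conclusions and Future Work

The number of switches in a best response gives an exact scale of difficulty for learning an automaton. When A can punish, $k$ switches cost $\Theta(Q^{k+1})$ rounds, however complicated the rest of his automaton may be. When he cannot, every automaton can be learned in polynomial time, by Theorems 1(d) and 5.

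The canonical automata of Mor *et al.* need $\Theta(Q^3)$ rounds, and an explicit algorithm achieves this. If both players economize on states in equilibrium, no criterion of simplicity has to be imposed at all.

For $k\ge3$, we do not know whether $O(Q^{k+1})$ rounds can be achieved with polynomial computation. Our efficient learner uses $O(Q^{k+2})$. We have not determined the best exponent for ruled automata. Finally, our proofs use the fact that A is fixed and deterministic, and noisy or adapting opponents would need another way to confirm a cycle.
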